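\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Partitions for Sparse Local Kriging\\ with a Fixed Number of Pseudo-inputs per Subdomain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study local Kriging methods that divide a $p$-dimensional domain into $S$ subdomains and use $m$ pseudo-inputs, or any other covariance approximation of rank $m$, in each one. Choosing the partition is difficult because the subdomains can have any shape. This paper determines the smallest possible integrated approximation error up to constant factors, for every $p$ and every fixed $m$. The error has order $(S\log^r S)^{-2/d}$, where $d$ is the optimal value of an explicit lattice-point problem and $r$ is the dimension of its solution set. Among partitions into convex subdomains the order is $S^{-2/d}$, and a product mesh attains it. Therefore, curved cuts never improve the exponent, and they gain a power of the logarithm exactly when $r>0$. In the plane, for smooth processes, this happens exactly when $m=2j(j+1)$ for some $j$. The results hold for all smooth nondegenerate covariance functions, stationary or not, and for Mat\'ern covariance functions of non-integer smoothness. The lower bound rests on a sharp estimate of the volume on which $m$ pseudo-inputs can make the Kriging variance small.
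\end{abstract}

\section{Introduction}

Kriging with $N$ observations takes $\mathcal O(N^3)$ operations, and two kinds of approximation are widely used to lower this cost. Low-rank methods summarize the process by its values at $m$ pseudo-inputs (Williams and Seeger, 2001; Snelson and Ghahramani, 2006). Local methods divide the domain into $S$ subdomains by a mesh or a tree (Gramacy and Lee, 2008; Park et al., 2011; Park and Apley, 2018). Sparse Pseudo-input Local Kriging, SPLK (Farmanesh and Pourhabib, 2015), does both. Fitting its local models costs $\mathcal O(Nm^2)$ whatever the value of $S$. It is therefore natural to fix $m$ and ask how much accuracy a good partition can provide.

Farmanesh and Pourhabib proposed choosing the subdomains to minimize the error of the local covariance approximations. Since this error is hard to calculate, they minimized an upper bound that does not depend on $m$. For the squared exponential covariance and cuts by parallel hyperplanes, this led them to cut across the direction in which the covariance decays fastest. They left open what more flexible cuts, such as curved ones, can achieve, and they called for a theory of the approximation error under weaker assumptions.

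Other work treats parts of this question. One line of research fixes the domain and lets $m$ grow (e.g., Belhadji et al., 2020). For partitioned models, Bianco and Klein (2026) give convergence rates for a particular construction, and Hoxha (2026) selects blocks algorithmically. A second line approximates a set in a Hilbert space by $S$ spaces of small dimension, as in the nonlinear widths of Temlyakov (1998). Approximation by $S$ points is quantization, with squared error of order $S^{-2/p}$ (Graf and Luschgy, 2000). Approximation of a manifold by $S$ tangent planes gives the upper bound $S^{-4/p}$ (Canas et al., 2012). Closest to our constructions, Bonito et al.\ (2020) obtain upper bounds for general $m$ from Taylor expansions on anisotropic boxes. To our knowledge, the optimal order for general $m$ has not been determined for the squared exponential covariance in any dimension $p\ge2$.

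This paper determines that order for the error itself, over all measurable partitions and all approximations of rank $m$, for a wide class of covariance functions. The best subdomains are in general neither slabs nor cubes. The best convex ones are, up to a constant factor in the error, boxes whose sides can be different powers of $S$. For exceptional values of $m$, non-convex subdomains do better by an unbounded factor, which we also determine.

The main work is the lower bound. Smooth kernels are known to behave like polynomials on a shrinking copy of a fixed design (Barthelm\'e and Usevich, 2021). We prove a comparison that is uniform over designs, which reduces the problem to the volume of a set on which many polynomials are small. We then pass to leading monomials, an idea that de Fernex et al.\ (2004) used to bound log canonical thresholds, and read off the exponent from a Newton polyhedron (Varchenko, 1976; Howald, 2001). The volume bound has to be uniform in the coefficients, although real sublevel estimates can be unstable under perturbation (Varchenko, 1976). We obtain the uniform exponent from the semicontinuity theorem of Demailly and Koll\'ar (2001), and we develop a further argument for the exact power of the logarithm.

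Section~\ref{sec:setup} defines the error and states the assumptions. Section~\ref{sec:main} presents the optimal rates and the partitions that attain them. Section~\ref{sec:compare} evaluates the rates and compares them with those of common policies. Section~\ref{sec:summary} discusses limitations and open questions. All proofs are in the appendices.

\section{Local Low-rank Approximation}\label{sec:setup}

Let $f$ be a centered Gaussian process on $\Omega=[0,1]^p$ with covariance function $\phi$. Let $\cH$ be its reproducing kernel Hilbert space, and write $\phi_x=\phi(x,\cdot)$. An approximation of rank $m$ projects $\phi_z$ onto a subspace $V\subset\cH$ with $\dim V\le m$. Its error at $z$ is
\begin{equation}\label{eq:dual}
e_V(z)=\operatorname{dist}(\phi_z,V)=\sup\{|g(z)|:\ g\perp V,\ \|g\|_{\cH}\le1\}.
\end{equation}
If $V$ is spanned by the $\phi_x$ with $x$ in a set $\tilde X$ of pseudo-inputs, then
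\[
e_V(z)^2=\phi(z,z)-\mathbf k_{z\tilde X}\mathbf K_{\tilde X\tilde X}^{-1}\mathbf k_{\tilde Xz}.
\]
This is the Kriging variance given $f$ on $\tilde X$, and it is the error considered by Farmanesh and Pourhabib (2015). We define
\[
\cE(S)=\inf\ \sum_s\int_{\Omega_s}e_{V_s}(z)^2\,dz,
\]
where the infimum is over partitions of $\Omega$ into at most $S$ measurable subdomains $\Omega_s$ and subspaces $V_s$ of dimension at most $m$. We write $\cE_{\rm cvx}(S)$ for the infimum over convex subdomains. This class includes meshes, Voronoi partitions, and trees of hyperplane cuts.

A lower bound on $\cE(S)$ applies to optimized pseudo-inputs, random pseudo-inputs and local eigenfunction expansions alike. It also limits prediction. Suppose that a predictor has the form $\sum_{j\le m}\xi_{sj}\psi_{sj}(z)$ on $\Omega_s$, where the subdomains and the functions $\psi_{sj}$ are deterministic and the $\xi_{sj}$ are square-integrable statistics. Projecting the $\xi_{sj}$ onto the closed span of the variables $f(x)$, which is isometric to $\cH$, shows that the integrated mean squared error is at least $\cE(S)$, however large the dataset is.

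Throughout the paper we assume one of the following conditions.
\begin{itemize}
\item[(A)] The function $\phi$ extends to a $C^\infty$ covariance function on a neighborhood of $\Omega$, and the mean-square derivatives $\partial^\alpha f(x)$, $\alpha\in\N^p$, $x\in\Omega$, are linearly independent. In this case we set $\nu=\infty$.
\item[(B)] The space $\cH$ equals the Sobolev space $H^{\nu+p/2}(\Omega)$, with an equivalent norm, for a non-integer $\nu>0$.
\end{itemize}
Condition (A) holds for every smooth stationary covariance with a positive spectral density, such as the squared exponential. Condition (B) holds for the Mat\'ern covariance of smoothness $\nu$. Neither requires stationarity. For example, both are preserved when $f$ is multiplied by a smooth positive function.

We write $|K|$ for the volume of a set, $|\alpha|$ for the sum of the entries of a nonnegative vector, $\one=(1,\ldots,1)$, and $\ell(t)=\log(e+1/t)$. In the main text, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $\phi$, $p$ and $m$.

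\section{Optimal Partitions}\label{sec:main}

This section first gives the optimal rates and describes partitions that attain them. It then states the volume bound behind their optimality and examines the role of the length-scale parameters.

\subsection{Optimal rates}

Consider a box with sides $\eps^{u_1},\ldots,\eps^{u_p}$. The Taylor term of $f$ with exponent $\alpha$ has size $\eps^{u\cdot\alpha}$ on this box. To reach accuracy $\eps$, the local model should capture the terms in
\[
A(u)=\{\alpha\in\N^p:\ u\cdot\alpha<1\},
\]
and the roughness of $f$ requires $\nu u_i\ge1$. About $\eps^{-|u|}$ such boxes fill $\Omega$. This motivates the definitions
\begin{equation}\label{eq:lattice}
\cU=\{u\in[1/\nu,\infty)^p:\ \#A(u)\le m\},\qquad d=\min_{u\in\cU}|u|,\qquad r=\dim\{u\in\cU:\ |u|=d\}.
\end{equation}
Each $A(u)$ is a lower set, i.e., it is closed under decreasing the entries of $\alpha$. Hence every $u\in\cU$ has $u_i\ge1/m$. Moreover, $\cU$ is the union of the polyhedra
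\[
\cU_A=\{u\in[1/\nu,\infty)^p:\ u\cdot\alpha\ge1\text{ for all }\alpha\notin A\}
\]
over the finitely many lower sets $A$ with at most $m$ elements. Thus $d$ and $r\in\{0,\ldots,p-1\}$ are found by solving finitely many linear programs.

\begin{theorem}\label{thm:main}
Assume (A) or (B), and fix $p,m\ge1$. Then, for $S\ge2$,
\[
\cE(S)\asymp(S\log^rS)^{-2/d}\qquad\text{and}\qquad \cE_{\rm cvx}(S)\asymp S^{-2/d}.
\]
Both orders are attained with at most $m$ pseudo-inputs located in each subdomain.
\end{theorem}

\begin{proof}
Appendix~\ref{app:thm} proves the theorems, using the lemmas of Appendix~\ref{app:vol}. Appendix~\ref{app:prop} proves the propositions.
\end{proof}

\subsection{Subdomain selection}\label{sec:select}

For the convex rate, take any minimizer $u$ in~\eqref{eq:lattice} and divide the $i$th axis into about $S^{u_i/d}$ equal intervals. Place in every box a scaled copy of one fixed set of $\#A(u)$ points. Almost every such set works, with a constant that depends on the set.

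For the unrestricted rate, let $\bar\nu=\min(\nu,m+\frac12)$. Given a lower set $A$, define
\[
\omega_A(y)=\max\Big\{\max_{\alpha\notin A}|y^\alpha|,\ \max_i|y_i|^{\bar\nu}\Big\},\qquad y\in[-1,1]^p.
\]
The minimizers $u$ with $A(u)=A$ form a convex set, and there are finitely many such sets. Choose $A$ so that this set has dimension $r$. Draw centers $a_1,\ldots,a_S$ independently and uniformly from $\Omega$, assign each $z$ to a center that minimizes $\omega_A(z-a_s)$, and place a tight cluster of pseudo-inputs next to each center. One cluster then serves an $r$-parameter family of differently shaped boxes at once, which explains the logarithmic gain. For example, when $p=2$, $m=4$ and $\nu=\infty$, we can take
\[
\omega_A(y)=\max\{|y_1|^3,\ |y_1y_2|,\ |y_2|^2\}.
\]
The set $\{\omega_A\le\eps\}$ is a hyperbolic cross with area of order $\eps\,\ell(\eps)$.

\subsection{Size of an accurate subdomain}

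The next theorem shows that no arrangement of the pseudo-inputs serves a set of larger order than these constructions do. Write $E(V,\eps)=\{z\in\Omega:\ e_V(z)\le\eps\}$.

\begin{theorem}\label{thm:vol}
Assume (A) or (B). Let $\dim V\le m$ and $0<\eps\le1$.
\begin{itemize}
\item[(i)] $|E(V,\eps)|\le C\eps^d\ell(\eps)^r$.
\item[(ii)] If $K\subset\Omega$ is convex and $|K\cap E(V,\eps)|\ge\theta|K|$ with $\theta>0$, then $|K|\le C_\theta\,\eps^d$.
\end{itemize}
\end{theorem}

The constants do not depend on $V$. This is essential, since the best pseudo-inputs change with $\eps$, and they may merge at several scales or approach an algebraic hypersurface.

\subsection{Role of the length-scale parameters}

For the covariance function used in SPLK, the rates hold uniformly in the length-scale parameters. They therefore also cover domains that span many correlation lengths.

\begin{proposition}\label{prop:se}
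Let $\phi(x,x')=\exp(-\sum_i\gamma_i(x_i-x_i')^2)$ with all $\gamma_i\ge1$, and suppose that $T=S/\sqrt{\gamma_1\cdots\gamma_p}\ge2^{p+1}$. Then $\cE(S)\asymp(T\log^rT)^{-2/d}$ and $\cE_{\rm cvx}(S)\asymp T^{-2/d}$, with constants that depend only on $p$ and $m$.
\end{proposition}

In this regime the anisotropy affects the optimal error, up to a bounded factor, only through the product of the $\gamma_i$. The direction of fastest decay has no special role.

\section{Comparison of partitioning policies}\label{sec:compare}

We first solve~\eqref{eq:lattice} in three cases.

\begin{proposition}\label{prop:values}
\leavevmode
\begin{itemize}
\item[(i)] If $\nu>2$ and $m\le p+1$, then $d=p-(m-1)/2$ and $r=0$.
\item[(ii)] If $p=2$ and $\nu=\infty$, then $r=1$ if and only if $m=2j(j+1)$ for an integer $j\ge1$. In that case $d=1/j$.
\item[(iii)] If $\nu<\infty$, then $d\ge p/\nu$. Equality holds if and only if $m\ge\binom{\lfloor\nu\rfloor+p}{p}$, and then $r=0$.
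\end{itemize}
\end{proposition}

Part (iii) gives the exact number of pseudo-inputs per subdomain needed for the rate $S^{-2\nu/p}$. Next we consider two policies that are used in practice, each with the best possible subspaces $V_s$.

\begin{proposition}\label{prop:policies}
Assume (A) or (B), and let $p\ge2$.
\begin{itemize}
\item[(i)] Every partition by parallel hyperplanes has integrated error at least $c>0$, whatever the number and the direction of the cuts.
\item[(ii)] The uniform mesh of $S$ cubes has integrated error of order $S^{-2\min(n+1,\nu)/p}$, where $n$ is the largest integer with $\binom{n+p}{p}\le m$.
\end{itemize}
\end{proposition}

Part (i) is consistent with the good results reported for SPLK, which uses a large $m$. It says that more parallel cuts cannot replace a large $m$. Part (ii) shows that cubes improve their rate only when $m$ reaches a binomial coefficient. For instance, with $p=m=9$ and $\nu=\infty$, cubes give $S^{-2/9}$, whereas the optimal order is $S^{-2/5}$. Table~\ref{tab} lists the first planar cases, where $m=5,6$ are obtained by enumerating lower sets.

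\begin{table}[ht]
\centering\small
\begin{tabular}{lcccccc}
\toprule
$m$&1&2&3&4&5&6\\
\midrule
A minimizer $u$&$(1,1)$&$(\frac12,1)$&$(\frac12,\frac12)$&$(\frac13,\frac23)$&$(\frac13,\frac12)$&$(\frac13,\frac13)$\\
Parallel hyperplanes&1&1&1&1&1&1\\
Uniform mesh&$S^{-1}$&$S^{-1}$&$S^{-2}$&$S^{-2}$&$S^{-2}$&$S^{-3}$\\
Best convex partition&$S^{-1}$&$S^{-4/3}$&$S^{-2}$&$S^{-2}$&$S^{-12/5}$&$S^{-3}$\\
Best partition&$S^{-1}$&$S^{-4/3}$&$S^{-2}$&$(S\log S)^{-2}$&$S^{-12/5}$&$S^{-3}$\\
\bottomrule
\end{tabular}
\caption{Order of the integrated error for $p=2$ under (A).}\label{tab}
\end{table}

\section{Summary}\label{sec:summary}

This paper determined the order of the smallest error that sparse local Kriging can reach with $S$ subdomains of rank $m$. One lattice-point problem gives the exponent, the logarithmic factor and the shape of suitable subdomains. Product meshes are optimal in order among convex partitions, and they are optimal among all partitions exactly when that problem has finitely many solutions.

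The results have three limitations. The constants depend on $m$ and are not explicit, so the theorems do not say how large $S$ must be before one policy overtakes another. The partitions may depend on the covariance function but not on the realized responses. Continuity corrections on the boundaries are not analyzed.

Two further questions remain. The first is to obtain rates that are uniform when $m$ grows with $S$. The second concerns the smallest worst-case error $\sup_z e(z)$, which is a nonlinear width. Our proofs place it between multiples of $(S\log^rS)^{-1/d}$ and $S^{-1/d}$. This settles its order when $r=0$, but leaves the logarithmic factor open when $r>0$.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Barthelm\'e, S. and K. Usevich (2021). Spectral properties of kernel matrices in the flat limit. \emph{SIAM J. Matrix Anal. Appl.} 42.
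\item Belhadji, A., R. Bardenet, and P. Chainais (2020). Kernel interpolation with continuous volume sampling. arXiv:2002.09677.
\item Bianco, N. and N. Klein (2026). Scalable and robust spatial prediction via multi-resolution ensembles of predictive processes. arXiv:2603.19977.
\item Bochnak, J., M. Coste, and M.-F. Roy (1998). \emph{Real Algebraic Geometry}. Springer.
\item Bonito, A., A. Cohen, R. DeVore, D. Guignard, P. Jantsch, and G. Petrova (2020). Nonlinear methods for model reduction. arXiv:2005.02565.
\item Brudnyi, Yu. and M. Ganzburg (1973). On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7.
\item Canas, G., T. Poggio, and L. Rosasco (2012). Learning manifolds with K-means and K-flats. arXiv:1209.1121.
\item Comte, G., J.-M. Lion, and J.-P. Rolin (2000). Nature log-analytique du volume des sous-analytiques. \emph{Illinois J. Math.} 44.
\item de Fernex, T., L. Ein, and M. Musta\c{t}\u{a} (2004). Multiplicities and log canonical threshold. \emph{J. Algebraic Geom.} 13.
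\item Demailly, J.-P. and J. Koll\'ar (2001). Semi-continuity of complex singularity exponents and K\"ahler--Einstein metrics on Fano orbifolds. \emph{Ann. Sci. \'Ecole Norm. Sup.} 34.
\item Farmanesh, B. and A. Pourhabib (2015). Sparse pseudo-input local Kriging for large spatial datasets with exogenous variables. arXiv:1508.01248.
\item Graf, S. and H. Luschgy (2000). \emph{Foundations of Quantization for Probability Distributions}. Springer.
\item Gramacy, R. and H. Lee (2008). Bayesian treed Gaussian process models with an application to computer modeling. \emph{J. Amer. Statist. Assoc.} 103.
\item Hironaka, H. (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero. \emph{Ann. of Math.} 79.
\item Howald, J. (2001). Multiplier ideals of monomial ideals. \emph{Trans. Amer. Math. Soc.} 353.
\item Hoxha, M. (2026). Geometry-aware block selection for sparse variational Gaussian processes. arXiv:2610.28256.
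\item Micchelli, C. and P. Milman (1980). A formula for Kergin interpolation in $\R^k$. \emph{J. Approx. Theory} 29.
\item Park, C. and D. Apley (2018). Patchwork Kriging for large-scale Gaussian process regression. \emph{J. Mach. Learn. Res.} 19.
\item Park, C., J. Huang, and Y. Ding (2011). Domain decomposition approach for fast Gaussian process regression of large spatial data sets. \emph{J. Mach. Learn. Res.} 12.
\item Saito, M. (2007). On real log canonical thresholds. arXiv:0707.2308.
\item Snelson, E. and Z. Ghahramani (2006). Sparse Gaussian processes using pseudo-inputs. \emph{Adv. Neural Inf. Process. Syst.} 18.
\item Temlyakov, V. (1998). Nonlinear Kolmogorov widths. \emph{Math. Notes} 63.
\item Varchenko, A. (1976). Newton polyhedra and estimation of oscillating integrals. \emph{Funct. Anal. Appl.} 10.
\item Williams, C. and M. Seeger (2001). Using the Nystr\"om method to speed up kernel machines. \emph{Adv. Neural Inf. Process. Syst.} 13.
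\end{list}}

\begin{appendices}

\section{Volumes of polynomial sublevel sets}\label{app:vol}

Let $\cP_D$ be the space of real polynomials of degree at most $D$ in $p$ variables, with the Euclidean norm of the coefficients. The \emph{leading exponent} of a nonzero polynomial is its largest exponent in the graded lexicographic order. Leading exponents add under multiplication. We use freely that $\ell(st)\le2\ell(s)\ell(t)$, and that $s\ell(s)^a\le C_a\,t\ell(t)^a$ when $s\le t$. Constants in this appendix depend on the fixed data of each lemma. We need four published results.

\begin{itemize}
\item[(F1)] \emph{Remez inequality} (Brudnyi and Ganzburg, 1973). If $K\subset\R^p$ is a convex body, $E\subset K$ has positive volume and $q\in\cP_D$, then $\sup_K|q|\le(4p|K|/|E|)^D\sup_E|q|$.

\item[(F2)] \emph{Semicontinuity} (Demailly and Koll\'ar, 2001, Theorem 0.2(3)). Let $g_0$ be holomorphic on $\mathbb C^p$, and let $|g_0|^{-2\tau'}$ be integrable near a compact set $B$. If $0<\tau<\tau'$ and holomorphic functions $g$ tend to $g_0$ locally uniformly, then $|g|^{-2\tau}\to|g_0|^{-2\tau}$ in $L^1(B)$.

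\item[(F3)] \emph{Resolution over $\R$} (Hironaka, 1964). Given finitely many nonzero real polynomials, there is a proper birational morphism $\pi$ from a smooth variety to affine space, defined over $\R$, that is an isomorphism away from their zeros. Near every real point, in suitable real coordinates, their pullbacks and the Jacobian of $\pi$ are monomials times nonvanishing analytic functions.

\item[(F4)] \emph{Semialgebraic geometry} (Bochnak et al., 1998). Sets and functions defined from semialgebraic ones by first-order formulas, including suprema, are semialgebraic. In a semialgebraic family, the number of connected components is bounded, and points of nonempty members can be selected semialgebraically. A semialgebraic function of $s>0$ has a convergent Puiseux expansion at $0$. In a family of such functions the leading power takes finitely many values, since the graphs lie on plane curves of bounded degree.
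\end{itemize}

We use (F4) in particular to \emph{remove logarithms}. Suppose that $h(\theta,s)\ge0$ is semialgebraic and $h\le C\ell(s)^a$ for $0<s\le1$. Then $h$ is bounded, because the Puiseux expansion of $\sup_\theta h(\theta,s)$ cannot begin with a negative power.

Volume is not a semialgebraic function of parameters (see Comte et al., 2000). The first lemma gives a semialgebraic substitute.

\begin{lemma}\label{lem:proxy}
For a semialgebraic family of sets $E\subset[-1,1]^n$, there is a semialgebraic function $\mu(E)\ge0$ of the parameters such that
\[
\mu(E)\le|E|\le C\mu(E)\,\ell(\mu(E))^{n-1},
\]
where the right side is read as $0$ if $\mu(E)=0$.
\end{lemma}

\begin{proof}
For $h\in(0,2]^n$, set $E_n=E$. Recursively, let $E_{j-1}\subset\R^{j-1}$ consist of the points over which the fiber of $E_j$ contains an open interval of length $h_j$. Call $h$ admissible if $E_0$ is nonempty. Let $\mu(E)$ be the supremum of $h_1\cdots h_n$ over admissible $h$, or $0$ if there are none. By (F4), $\mu$ is semialgebraic, and all the fibers have at most $b$ components for some fixed $b$. The length of a fiber is at most $b$ times that of its longest interval. Fubini's theorem therefore gives
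\[
h_j|E_{j-1}|\le|E_j|\le b\int_0^2|E_{j-1}|\,dh_j,
\]
with counting measure on $\R^0$. Iterating yields
$\mu(E)\le|E|\le b^n\,|\{h\in(0,2]^n:\ h_1\cdots h_n\le\mu(E)\}|$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:single}
Let $F^0\in\cP_D$ have leading exponent $L\one$, where $L\ge1$. For all $F$ in a neighborhood of $F^0$ in $\cP_D$ and all $s>0$,
\[
|\{x\in\Omega:\ |F(x)|\le s\}|\le Cs^{1/L}\ell(s)^{p-1},
\]
and every convex subset of this set has volume at most $Cs^{1/L}$.
\end{lemma}

\begin{proof}
Fix $0<\tau<1/L$, and let $B=\{z\in\mathbb C^p:\ |z_i|\le2\}$. By (F2), the integrals $\int_B|F|^{-2\tau}$ are bounded over complex polynomials $F$ of degree at most $D$ near a given nonzero multiple of $z^{L\one}$. Choose positive weights $w_i$ that induce the graded lexicographic order on exponents of degree at most $D$. As $\lambda\to\infty$, the polynomial $\lambda^{-L|w|}F^0(\lambda^{w_1}z_1,\ldots,\lambda^{w_p}z_p)$ tends to such a multiple. Fix a large $\lambda$ and change variables. Since the dilated polydisc contains $B$, we obtain $\varrho_\tau>0$ such that
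\begin{equation}\label{eq:complex}
\sup\Big\{\int_B|F|^{-2\tau}:\ F\text{ complex},\ \deg F\le D,\ \|F-F^0\|\le2\varrho_\tau\Big\}<\infty.
\end{equation}

Let $M(\varrho,s)$ be the supremum of $\mu(\{x\in\Omega:|F|\le s\})$ over $F\in\cP_D$ with $\|F-F^0\|\le\varrho$. By (F4), for each $\varrho$ this function has exact order $s^{\chi(\varrho)}$ as $s\to0$, and $\chi$ takes finitely many values. Here $\chi=\infty$ means that it vanishes for small $s$. We claim that $\chi=\chi(\varrho_\tau)\ge\tau$.

Suppose that $\chi$ is finite. Select a semialgebraic curve $s\mapsto F_s$ in the ball of radius $\varrho_\tau$ that attains at least half of the supremum. For some integer $q\ge1$, $F_{t^q}$ is a convergent power series in $t$. Truncating it after order $q$ gives a real polynomial $H(t,x)$ such that
\begin{equation}\label{eq:arc}
|\{x\in\Omega:\ |H(t,x)|\le2t^q\}|\ge c\,t^{q\chi}\qquad\text{for small }t>0.
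\end{equation}
For small complex $t$, \eqref{eq:complex} applies to $H(t,\cdot)$. Hence, for every $\eta>0$, the function $|t|^{2\eta-2}|H|^{-2\tau}$ is integrable near $\{0\}\times\Omega$ in $\mathbb C^{p+1}$.

We now use the standard comparison of real and complex integrability (see Saito, 2007). Apply (F3) to $t$ and $H$. Near a real point above $\{0\}\times\Omega$, the complex integrand, with its Jacobian, is comparable to $\prod|y_i|^{2a_i}$ for some real $a_i$. Its integrability forces $a_i>-1$. The real integrand $|t|^{\eta-1}|H|^{-\tau}$, with its Jacobian, is comparable to $\prod|y_i|^{a_i}$, and so it is also locally integrable. By properness, $|t|^{\eta-1}|H|^{-\tau}$ is integrable near $\{0\}\times\Omega$ in $\R^{p+1}$. With~\eqref{eq:arc}, this gives $\eta+q\chi-q\tau>0$. Letting $\eta\to0$ proves the claim.

Take $\tau$ larger than each of the finitely many values of $\chi$ below $1/L$. Then $\chi(\varrho_\tau)\ge1/L$. Since $M\le1$, we have $M(\varrho_\tau,s)\le Cs^{1/L}$ for all $s>0$, and Lemma~\ref{lem:proxy} gives the first assertion.

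For the second, we may assume $s\le1$. The supremum of the volumes of simplices inside the sublevel set is semialgebraic in $(F,s)$. After division by $s^{1/L}$ it is at most $C\ell(s)^{p-1}$, and so it is bounded, by removal of logarithms. Every bounded convex set contains a simplex with a fixed fraction of its volume.
\end{proof}

The last lemma shows that each additional independent constraint removes one logarithm, uniformly under perturbation.

\begin{lemma}\label{lem:system}
Let $G_1^0,\ldots,G_k^0\in\cP_D$ have linearly independent leading exponents $\beta_1,\ldots,\beta_k$ with $\sum_i\beta_i=L\one$. For all $G$ in a neighborhood of $G^0$ in $\cP_D^k$ and all $\delta\in(0,1]^k$,
\[
|\{x\in\Omega:\ |G_i(x)|\le\delta_i\text{ for all }i\}|\le C\Delta^{1/L}\ell(\Delta)^{p-k},\qquad\Delta=\delta_1\cdots\delta_k.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a density.}
For $\zeta\in\N^k$, the product $\prod_i(G_i^0)^{\zeta_i}$ has leading exponent $\sum_i\zeta_i\beta_i$. These exponents are distinct, so the $G_i^0$ are algebraically independent. By the Jacobian criterion, we can split the variables as $x=(y,\xi)\in\R^k\times\R^{p-k}$ so that $J_G=\det(\partial G/\partial y)$ is a nonzero polynomial at $G=G^0$. Restrict $G$ to a closed ball around $G^0$ on which $\sup_\Omega|J_G|\ge c$. By (F1), the part of $\Omega$ where $|J_G|\le\Delta^{kD}$ has volume at most $C\Delta\le C\Delta^{1/L}$. It remains to bound the volume of
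\[
X=\{x\in\Omega:\ |G_i(x)|\le\delta_i\text{ for all }i,\ \ |J_G(x)|>\Delta^{kD}\}.
\]
Let $\Theta(x)=(G_i(x)/\delta_i)_{i\le k}$. Changing variables in $y$ shows that the image under $\Theta$ of Lebesgue measure on $X$ has the density
\[
\rho(v)=\int_{[0,1]^{p-k}}\psi(v,\xi)\,d\xi,\qquad
\psi(v,\xi)=\sum_{y:\ (y,\xi)\in X,\ \Theta(y,\xi)=v}\frac{\Delta}{|J_G(y,\xi)|}
\]
on $[-1,1]^k$. By B\'ezout's theorem the sum has at most $D^k$ terms. Thus $\psi$ is semialgebraic in $(G,\delta,v,\xi)$, and $\psi\le M:=D^k\Delta^{-kD}$. Define
\[
R(v)=\Delta^{-1/L}M\,\mu\big(\{(\xi,t):\ 0<t<\psi(v,\xi)/M\}\big).
\]
Apply Lemma~\ref{lem:proxy} in dimension $p-k+1$. Since $\ell(\Delta^{1/L}/M)\le C\ell(\Delta)$, we get
\begin{equation}\label{eq:density}
\Delta^{1/L}R(v)\le\rho(v)\le C\Delta^{1/L}\max\{R(v),1\}\,\ell(\Delta)^{p-k}.
\end{equation}
It is therefore enough to bound $\int R(v)\,dv$ uniformly.

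\emph{Step 2: choice of the neighborhood.}
The sets $Y_\lambda=\{v\in[-1,1]^k:\ R(v)>\lambda\}$, $\lambda\ge1$, form a semialgebraic family in $(G,\delta,\lambda)$. The boundary of each lies in the zero set of a nonzero polynomial whose degree is at most a fixed $b\ge1$. Indeed, we can multiply those defining polynomials that do not vanish identically in $v$. Let $\mathcal Q$ be the compact set of polynomials in $k$ variables, of degree at most $b$, whose largest coefficient has modulus one.

Given $Q^0\in\mathcal Q$, let $\zeta$ be the exponent occurring in $Q^0$ for which $\sum_i\zeta_i\beta_i$ is largest. The polynomial $Q^0(G^0)\prod_i(G_i^0)^{b-\zeta_i}$ has leading exponent $bL\one$, so Lemma~\ref{lem:single} applies near it. Also, $\zeta$ occurs in every $Q$ near $Q^0$. Cover $\mathcal Q$ by finitely many such neighborhoods, and shrink the ball around $G^0$ accordingly. Then every $Q\in\mathcal Q$ contains an exponent $\zeta$ such that
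\begin{equation}\label{eq:Q}
\Big|\Big\{x\in\Omega:\ \Big|Q(G(x))\prod_iG_i(x)^{b-\zeta_i}\Big|\le s\Big\}\Big|\le Cs^{1/(bL)}\ell(s)^{p-1}
\end{equation}
for all $s>0$ and all $G$ in the ball, with one constant $C$.

\emph{Step 3: small sets carry little mass.}
Suppose that $|Y_\lambda|>0$, and put $\eta=|Y_\lambda|^{1/k}/2\le1$. Let $P\in\mathcal Q$ vanish on the boundary of $Y_\lambda$. Every point of $Y_\lambda$ is within $C\eta$ of this boundary, so $|P|\le C\eta$ on $Y_\lambda$.

Let $n$ be the number of monomials of degree at most $b$ in $k$ variables. At most $n-1$ coefficients of $P$ have modulus below one. Hence one of the intervals $[\eta^{(j+1)/n},\eta^{j/n})$, $0\le j<n$, contains none of these moduli. For this $j$, put $\sigma=\eta^{j/n}$, and let $P^*\ne0$ consist of the terms of $P$ whose coefficients have modulus at least $\sigma$. On $Y_\lambda$,
\[
|P^*|\le C\eta+n\sigma\eta^{1/n}\le C'\sigma\eta^{1/n}.
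\]
Normalize $P^*(w_1/\delta_1,\ldots,w_k/\delta_k)$ to a polynomial $Q(w)\in\mathcal Q$. For every exponent $\zeta$ occurring in $Q$, the normalizing divisor is at least $\sigma\delta^{-\zeta}$. So on $X\cap\Theta^{-1}(Y_\lambda)$ we have $|Q(G)|\le C\eta^{1/n}\delta^\zeta$, and consequently
\[
\Big|Q(G)\prod_iG_i^{b-\zeta_i}\Big|\le C\eta^{1/n}\Delta^b.
\]
Let $\kappa=1/(2knbL)$. From~\eqref{eq:density} and~\eqref{eq:Q},
\[
\lambda\Delta^{1/L}|Y_\lambda|\le|X\cap\Theta^{-1}(Y_\lambda)|
\le C\Delta^{1/L}\eta^{1/(nbL)}\big(\ell(\eta)\ell(\Delta)\big)^{p-1}
\le C\Delta^{1/L}|Y_\lambda|^\kappa\ell(\Delta)^{p-1}.
\]

\emph{Step 4: removal of the logarithms.}
Step 3 gives $\lambda\,\mu(Y_\lambda)^{1-\kappa}\le C\ell(\Delta)^{p-1}$. The left side is semialgebraic in $(G,\delta,\lambda)$, because $\kappa$ is rational. By removal of logarithms with $s=\Delta$, it is bounded. Lemma~\ref{lem:proxy} now gives
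\[
|Y_\lambda|\le C\lambda^{-1/(1-\kappa)}\ell(1/\lambda)^{k-1}.
\]
Therefore $\int R(v)\,dv\le2^k+\int_1^\infty|Y_\lambda|\,d\lambda\le C$.
\end{proof}

\section{Proof of Theorems}\label{app:thm}

\subsection{Proof of Theorem~\ref{thm:vol}}

We begin with a lemma that replaces the covariance function by polynomials.

\begin{lemma}\label{lem:reduce}
Let $\dim V\le m$ and $\eps>0$. There are distinct points $z_1,\ldots,z_m\in\Omega$ such that every $x\in E(V,\eps)$ satisfies
\[
|q(x)|\le C\eps\|q\|\qquad\text{for all }q\in W:=\{q\in\cP_m:\ q(z_1)=\cdots=q(z_m)=0\}.
\]
Under (B), it also satisfies $\min_j\|x-z_j\|\le C\eps^{1/\nu}$. The space $W$ has codimension $m$ in $\cP_m$.
\end{lemma}

\begin{proof}
The last statement is clear for any distinct points. Let $\Pi$ be the orthogonal projection onto $V$, and let $E=E(V,\eps)$, which is compact. Choose $z_1,\ldots,z_n\in E$, $n\le m$, so that the $\Pi\phi_{z_j}$ form a basis of maximal volume for the span of $\{\Pi\phi_x:x\in E\}$. By Cramer's rule, each $x\in E$ has $\Pi\phi_x=\sum_jc_j\Pi\phi_{z_j}$ with $|c_j|\le1$. If $n<m$, add arbitrary points with $c_j=0$. The functional
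\[
\Lambda g=g(x)-\sum_jc_jg(z_j)
\]
then has norm at most $(m+1)\eps$ on $\cH$, and $\Lambda q=q(x)$ for $q\in W$.

Under (B), the polynomials belong to $\cH$, which gives the first bound. For the second, suppose that $t=\min_j\|x-z_j\|>0$. A fixed smooth bump, centered at $x$ and scaled to radius $t$, has $\Lambda g=1$ and $\|g\|_{\cH}\le Ct^{-\nu}$. Hence $t^\nu\le C\eps$.

Under (A), it suffices to show that $\|\Lambda\|_{\cP_m^*}\le C\|\Lambda\|_{\cH^*}$ for all linear combinations $\Lambda$ of $m+1$ point evaluations in $\Omega$. If this fails, there is a sequence with $\|\Lambda_n\|_{\cP_m^*}=1$ and $\|\Lambda_n\|_{\cH^*}\to0$. Along a subsequence, the tuples of nodes $X_n$ converge to some $X$, and the restrictions to $\cP_m$ converge to some $\Lambda_\infty\ne0$. For a tuple $X=(x_0,\ldots,x_m)$, consider the Kergin interpolant
\[
I_Xg(x)=\sum_{j=0}^m\int_{\Sigma_j}D^jg(t_0x_0+\cdots+t_jx_j)[x-x_0,\ldots,x-x_{j-1}]\,dt_1\cdots dt_j,
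\]
where $\Sigma_j=\{t_i\ge0,\ t_0+\cdots+t_j=1\}$. It is a projection onto $\cP_m$, and $I_Xg$ agrees with $g$ at the nodes (Micchelli and Milman, 1980). The formula is continuous in $X$. Hence, for $g$ smooth near $\Omega$,
\[
\Lambda_ng=\Lambda_n(I_{X_n}g)\longrightarrow\Lambda_\infty(I_Xg).
\]
The limit is a nonzero distribution supported on the points of $X$, so it is a nontrivial finite combination of derivatives at those points. It vanishes on $\cH$, which contradicts (A).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:vol}}]
It suffices to treat small $\eps$. For a subspace $W\subset\cP_m$ of codimension $m$ and $z\in\Omega$, let $Z(W,z,\eps)$ be the set of $x\in\Omega$ such that
\[
|q(x)|\le\eps\|q\|\ \text{ for all }q\in W,\qquad |x_i-z_i|\le\eps^{1/\nu}\ \text{ for all }i.
\]
The second condition is void under (A). By Lemma~\ref{lem:reduce}, $E(V,\eps)$ is covered by $m$ sets $Z(W,z_j,C\eps)$. It is therefore enough to prove both bounds for the sets $Z$, with $\theta/m$ in place of $\theta$. The pairs $(W,z)$ form a compact space, so we need uniform constants only near a fixed pair $(W^0,z^0)$. If $W^0$ contains the constants, then $Z$ is empty for nearby pairs and small $\eps$. Assume that it does not.

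Let $B$ be the set of leading exponents of nonzero elements of $W^0$. It contains all but $m$ of the exponents of degree at most $m$, and $0\notin B$. We list polynomials $g_j$, exponents $\alpha_j$ and numbers $\vartheta_j$ as follows.
\begin{itemize}
\item For each $\alpha\in B$, choose a unit element of $W^0$ with leading exponent $\alpha$. List its orthogonal projection onto $W$, with the exponent $\alpha$ and $\vartheta=1$.
\item Under (B), also list each $x_i-z_i$, with the $i$th unit vector as exponent and $\vartheta=1/\nu$.
\end{itemize}
Each $g_j$ depends continuously on $(W,z)$, has leading exponent $\alpha_j$ at $(W^0,z^0)$, and satisfies $|g_j|\le\eps^{\vartheta_j}$ on $Z(W,z,\eps)$.

Consider the feasible linear program
\[
\min\ |u|\qquad\text{subject to}\qquad u\ge0,\quad u\cdot\alpha_j\ge\vartheta_j\ \text{ for all }j.
\]
For a feasible $u$, the lower set $A(u)$ has at most $m$ elements of degree at most $m$. It has no element of larger degree, since it would then have one of each degree $0,\ldots,m$. Thus every feasible $u$ belongs to $\cU$, and in particular has positive entries. Let $d'$ be the optimal value and $r'$ the dimension of the optimal face. It follows that
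\begin{equation}\label{eq:compare}
d'>d,\qquad\text{or}\qquad d'=d\ \text{ and }\ r'\le r.
\end{equation}

By strict complementarity in linear programming, there is an optimal $u^*$ whose set $I$ of active constraints satisfies $\one=\sum_{j\in I}y_j\alpha_j$ with all $y_j>0$. Near $u^*$, the optimal face is given by the equations $u\cdot\alpha_j=\vartheta_j$, $j\in I$. Hence the cone generated by $\{\alpha_j:j\in I\}$ has dimension $k=p-r'$, and $\one$ lies in its relative interior. Small rational perturbations of $\one/k$ give $k$ linearly independent rational vectors in this cone with sum $\one$. Each is a nonnegative rational combination of the generators. After clearing denominators, we obtain linearly independent vectors
\[
\beta_i=\sum_{j\in I}n_{ij}\alpha_j,\qquad n_{ij}\in\N,\qquad \beta_1+\cdots+\beta_k=L\one.
\]
Set $G_i=\prod_{j\in I}g_j^{n_{ij}}$. At $(W^0,z^0)$ its leading exponent is $\beta_i$. On $Z(W,z,\eps)$ we have $|G_i|\le\delta_i:=\eps^{u^*\cdot\beta_i}$, and $\Delta=\prod_i\delta_i=\eps^{Ld'}$. For $(W,z)$ near $(W^0,z^0)$, Lemma~\ref{lem:system} and~\eqref{eq:compare} give
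\[
|Z(W,z,\eps)|\le C\eps^{d'}\ell(\eps)^{r'}\le C\eps^d\ell(\eps)^r.
\]
This proves (i).

For (ii), let $F=G_1\cdots G_k$, which has leading exponent $L\one$ at $(W^0,z^0)$. If $Z(W,z,\eps)$ occupies a fraction $\theta/m$ of a convex set $K$ of positive volume, then (F1) gives $|F|\le C_\theta\Delta$ on all of $K$. By Lemma~\ref{lem:single}, $|K|\le C_\theta\Delta^{1/L}\le C_\theta\eps^d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Both constructions use the following lemma, in which $\circ$ denotes the entrywise product.

\begin{lemma}\label{lem:upper}
Let $u\in\cU$ and $A=A(u)$. Fix $\#A$ points $b_j\in(0,1)^p$ for which the matrix $(b_j^\alpha)_{j,\,\alpha\in A}$ is invertible. Suppose that $\eps\le1$, $0<h_i\le\eps^{u_i}$ and $a+\prod_i[0,h_i]\subset\Omega$. Then the pseudo-inputs $a+h\circ b_j$ give
\begin{equation}\label{eq:upper}
e_V(a+y)\le C\Big(\omega_A(y)+\eps\sum_{\alpha\in A}\frac{|y^\alpha|}{h^\alpha}\Big)\qquad\text{whenever }a+y\in\Omega,
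\end{equation}
where $C$ may also depend on the $b_j$. In particular, $e_V\le C\eps$ on the box.
\end{lemma}

\begin{proof}
Since $u_i\ge1/\bar\nu$, every $\alpha\in A$ has $|\alpha|<\bar\nu$. Also,
\begin{equation}\label{eq:box}
\omega_A(y)\le\eps\qquad\text{if }|y_i|\le\eps^{u_i}\text{ for all }i.
\end{equation}
The unit ball of $\cH$ is bounded in the H\"older space $C^{\bar\nu}(\Omega)$. This follows from the smoothness of $\phi$ under (A), and from Sobolev embedding under (B). So for $\|g\|_{\cH}\le1$, with Taylor coefficients $g_\alpha$ at $a$,
\[
\Big|g(a+y)-\sum_{\alpha\in A}g_\alpha y^\alpha\Big|\le C\omega_A(y).
\]
If $g$ vanishes at the pseudo-inputs, then $|\sum_{\alpha\in A}g_\alpha h^\alpha b_j^\alpha|\le C\eps$ for each $j$. Inverting the matrix gives $|g_\alpha|h^\alpha\le C\eps$. Now apply~\eqref{eq:dual}.
\end{proof}

Almost every choice of the $b_j$ is allowed, since the determinant is a nonzero polynomial in these points.

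\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
\emph{Lower bounds.}
Given a partition and subspaces, let $e=e_{V_s}$ on $\Omega_s$. By Theorem~\ref{thm:vol}(i), $|\{e\le\eps\}|\le CS\eps^d\ell(\eps)^r$. This is at most $1/2$ for $\eps=c(S\log^rS)^{-1/d}$ with a small constant $c$. Hence $\int e^2\ge\eps^2/2$.

Now suppose that the subdomains are convex. Call a subdomain accurate if $e\le\eps$ on at least half of it. By Theorem~\ref{thm:vol}(ii), the accurate subdomains have total volume at most $CS\eps^d$, which is at most $1/2$ for $\eps=cS^{-1/d}$. The other subdomains contribute at least $\eps^2/4$ to $\int e^2$.

\emph{Upper bound for convex subdomains.}
We may assume that $S\ge2^p$. Take a minimizer $u$, put $\eps=(2^p/S)^{1/d}$, and divide the $i$th axis into $\lceil\eps^{-u_i}\rceil$ equal intervals. There are at most $2^p\eps^{-d}=S$ boxes, and Lemma~\ref{lem:upper} gives $e\le C\eps$ on each.

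\emph{Upper bound for general subdomains.}
Choose $A$ as in Section~\ref{sec:select}. We first show that
\begin{equation}\label{eq:cross}
|\{a\in\Omega:\ \omega_A(z-a)\le t\}|\ge c\,t^d\ell(t)^r\qquad\text{for }z\in\Omega,\ 0<t\le1.
\end{equation}
By monotonicity it suffices to take $t\le2^{-m}$. The minimizers with $A(u)=A$ form a convex set of dimension $r$. It contains at least $c\,\ell(t)^r$ points such that any two differ by at least $1/\log_2(1/t)$ in some coordinate. For these points $u$, the sets
\[
\{a:\ t^{u_i}/2<|a_i-z_i|\le t^{u_i}\text{ for all }i\}
\]
are disjoint. Since $t^{u_i}\le1/2$, each meets $\Omega$ in volume at least $2^{-p}t^d$. Together with~\eqref{eq:box}, this proves~\eqref{eq:cross}.

For independent uniform centers $a_1,\ldots,a_S$, it follows that
\[
\mathbb E\int_\Omega\min_s\omega_A(z-a_s)^2\,dz\le\int_0^12t\exp\big(-cSt^d\ell(t)^r\big)\,dt\le C(S\log^rS)^{-2/d}.
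\]
For the last inequality, use $\ell(t)\ge(\log S)/(2d)$ when $t\le S^{-1/(2d)}$. The remaining $t$ contribute at most $e^{-c\sqrt S}$.

Fix distinct interior centers that satisfy this bound, and assign each $z$ to a minimizing center. Since $\omega_A$ vanishes only at $0$, each subdomain contains a neighborhood of its center. Apply Lemma~\ref{lem:upper} at each center, with a minimizer $u$ such that $A(u)=A$ and with $h_i=\eps^{u_i}$. As $\eps\to0$, the pseudo-inputs enter their own subdomains. The second term in~\eqref{eq:upper} tends to zero uniformly, because $\eps/h^\alpha=\eps^{1-u\cdot\alpha}$ and $u\cdot\alpha<1$ on $A$. A sufficiently small $\eps$ therefore gives integrated error at most $C(S\log^rS)^{-2/d}$.
\end{proof}

\section{Proof of Propositions}\label{app:prop}

\subsection{Proof of Proposition~\ref{prop:se}}
\begin{proof}
After rescaling, the covariance is $\exp(-\|x-x'\|^2)$, and the error is averaged over $\Omega'=\prod_i[0,\sqrt{\gamma_i}]$, which has volume $S/T$. We may use subspaces of the Hilbert space of this kernel on $\R^p$. Indeed, projecting $V$ onto the closed span of $\{\phi_x:x\in K\}$ does not increase $e_V$ on a set $K$.

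The box $\Omega'$ is covered by at most $2^pS/T$ unit lattice cubes. Applying Theorem~\ref{thm:main} to each, with $\lfloor2^{-p}T\rfloor$ subdomains, gives the upper bounds.

For the lower bounds, choose $R=R(m)$ so that any $m+1$ points at mutual distances at least $R$ have a covariance matrix with smallest eigenvalue at least $1/2$. Suppose that $e_V\le\eps$ at all of these points. Some combination of their $\phi_x$, with a unit vector of coefficients, is orthogonal to $V$, and so $1/2\le(m+1)\eps^2$. Hence, for $\eps\le c(m)$, the set $\{e_V\le\eps\}$ is covered by $m$ balls of radius $R$. It meets a bounded number of unit lattice cubes.

Applying Theorem~\ref{thm:vol}(i) in those cubes extends it to $\Omega'$, with a constant depending only on $p$ and $m$. For (ii), one of the cubes contains a fixed fraction of $K\cap\{e_V\le\eps\}$, and we apply (ii) to its intersection with $K$. The lower-bound argument of Theorem~\ref{thm:main} now applies with $T$ in place of $S$.
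\end{proof}

\subsection{Proof of Proposition~\ref{prop:values}}
\begin{proof}
(i) Let $u\in\cU$, and let $n_i$ count the nonzero points of $A(u)$ on the $i$th axis. Then $u_i\ge1/(n_i+1)\ge1-n_i/2$ and $\sum_in_i\le m-1$. So $|u|\ge p-(m-1)/2$, and equality forces $u_i\in\{\frac12,1\}$. It is attained when $m-1$ entries equal $\frac12$ and the others equal $1$.

(ii) Fix $j\ge1$. Reflection through $(j,j)$ groups the other points of $\{0,\ldots,2j\}^2$ into $2j(j+1)$ pairs. We make three observations.
\begin{itemize}
\item If $|u|<1/j$, then $A(u)$ contains $(j,j)$ and a member of every pair.
\item If $|u|=1/j$ and $u_1/u_2$ is irrational, then $A(u)$ contains a member of every pair.
\item If $|u|=1/j$ and $u$ is close to the diagonal but not on it, then $A(u)$ consists of all exponents of degree below $2j$ and $j$ exponents of degree $2j$. It has $2j(j+1)$ elements, and only $(j,j)$ has $u\cdot\alpha=1$.
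\end{itemize}
For $m=2j(j+1)$, the first and third observations give $d=1/j$ and $r=1$. Conversely, if $r=1$, some $\cU_A$ has an edge on the line $|u|=d$. This edge lies on a constraint line, which must have $\alpha=(j,j)$ for some $j$, so $d=1/j$. The second observation gives $m\ge2j(j+1)$. If this inequality were strict, a slightly smaller multiple of a vector from the third observation would belong to $\cU$, contradicting $d=1/j$.

(iii) Every $u\in\cU$ has $|u|\ge p/\nu$, with equality only at $u=\one/\nu$. The set $A(\one/\nu)$ has $\binom{\lfloor\nu\rfloor+p}{p}$ elements.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:policies}}
\begin{proof}
(i) Let $b$ be a unit vector parallel to the hyperplanes. Almost every chord of $\Omega$ in direction $b$ lies in a single subdomain. Apply Lemma~\ref{lem:reduce} to the subspace of that subdomain, with $q(x)=\prod_{j\le m}b\cdot(x-z_j)$. This polynomial has bounded norm, and it is monic of degree $m$ along the chord. So the part of the chord where $e\le\eps$ has length at most $C\eps^{1/m}$. By Fubini's theorem, $|\{e\le\eps\}|\le1/2$ for a fixed $\eps>0$ that does not depend on the partition.

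(ii) Let $h=S^{-1/p}$ and $\tau=\min(n+1,\nu)$. Since $\one/\tau\in\cU$, Lemma~\ref{lem:upper} gives $e\le Ch^\tau$. For the reverse bound, suppose that $e_V\le\eps$ on half of a cube of side $h$. We have $n+1\le m<\dim\cP_{n+1}$, so the space $W$ of Lemma~\ref{lem:reduce} contains a unit element $q\in\cP_{n+1}$. Its supremum on the cube is at least $ch^{n+1}$ by scaling, and at most $C\eps$ by (F1). Under (B), half of the cube is also covered by $m$ balls of radius $C\eps^{1/\nu}$, which gives $\eps\ge ch^\nu$. In either case $\eps\ge ch^\tau$. Thus the error exceeds a fixed multiple of $h^\tau$ on at least half of every cube.
\end{proof}

\end{appendices}
\end{document}
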